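# Network topologies requiring the most leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue multiplicity $\mu$ of a network is the number of input signals needed to control it, but it is only a lower bound on the number of leaders, that is, of nodes that must be actuated. In this paper, we determine how large the number of leaders can be. For the adjacency dynamics on connected graphs with at most $n$ vertices and $\mu\le n^{\varepsilon}$, the worst case is $(1/d+o(1))n$ whenever $4/(d^2+d+4)<\varepsilon<4/(d^2-d+4)$ for an integer $d\ge1$. For every multiplicity bound $\mu\le n$, the worst case is $n\sqrt{\log (2\mu)/\log n}$ up to a factor $O(\log\log n)$. Thus a multiplicity bound guarantees that $o(n)$ leaders suffice if and only if it is $n^{o(1)}$. For the Laplacian dynamics with simple spectrum, the worst case is exactly $\lfloor (n-1)/2\rfloor$ for every $n\ge3$. As a by-product, we prove Aguilar's conjecture that twin graphs exist for all $n\ge7$.

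## I. Introduction

Controlling a networked system $\dot x=Mx+Bu$ has two basic costs: the number of independent input signals and the number of nodes that receive them. The least possible number of signals is the largest geometric multiplicity $\mu(M)$ of an eigenvalue of $M$ [2], and $\mu(M)/n$ is widely used to measure how hard a network is to control [3]. Finding the least possible number $\ell(M)$ of actuated nodes, or *leaders*, is the *minimal controllability problem*. It is NP-hard [4]; see [5] for a recent survey. One leader suffices for typical random symmetric matrices [6] and for graphs with an irreducible characteristic polynomial [7]. For Laplacians of threshold graphs there is an exact formula [8].

We always have $\ell(M)\ge\mu(M)$, and Aguilar [1] showed that the gap can be large. His *twin graphs* have simple Laplacian spectrum but need at least $\lfloor (n-1)/2\rfloor$ leaders. He found examples for small $n$ and conjectured that they exist for all $n\ge7$. He also observed that the adjacency matrix cannot support many twins without a repeated eigenvalue, and suggested that the strong uncontrollability they produce may be peculiar to consensus dynamics.

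These observations lead to the question studied here: *how many leaders can a network need if all its eigenvalue multiplicities are at most $\mu$?* Let $\Lambda(n,\mu)$ be the maximum of $\ell(A(G))$ over connected simple graphs $G$ with at most $n$ vertices whose adjacency matrix satisfies $\mu(A(G))\le\mu$.

| $\varepsilon$ | $(\frac23,1)$ | $(\frac25,\frac23)$ | $(\frac14,\frac25)$ | $(\frac16,\frac14)$ | $(\frac2{17},\frac16)$ |
|---|---|---|---|---|---|
| $\lim_n \Lambda(n,n^\varepsilon)/n$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ |

*Table I. The worst-case fraction of leaders when all multiplicities are at most $n^\varepsilon$.*

The main contribution of this paper is that the limit of $\Lambda(n,n^\varepsilon)/n$ is the staircase function whose first steps appear in Table I (Theorem IV.1). We do not determine the behavior at the jumps. We also determine $\Lambda(n,\mu)$ for every $\mu$ up to a factor $O(\log\log n)$ (Theorem V.1). In particular,
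$$\Lambda(n,1)=n(\log n)^{-1/2+o(1)}.$$
To our knowledge, even $\Lambda(n,1)=o(n)$ was not known. The upper bounds also hold for directed and signed graphs. For the Laplacian, we prove the twin graph conjecture and show that no graph with simple spectrum and $n\ge3$ vertices needs more leaders than a twin graph (Theorem VI.1). The separate conjecture in [1] on broadcast control of the adjacency dynamics is not settled here.

The staircase has an arithmetic explanation. Algebraically conjugate eigenvalues are controlled by the same leaders, so all eigenvalues of degree at least $d$ together need at most $n/d$ leaders. An eigenvalue of smaller degree is expensive only if part of its eigenspace is concentrated on few nodes, and this confines it to a short list. Conversely, we realize enough of that list in a single graph to attain the bound.

This paper is organized as follows. Section II fixes notation and collects two tools. Section III proves the upper bounds, and Section IV proves the main theorem. Section V treats small multiplicities, and Section VI treats the Laplacian. A counting lemma is proved in the Appendix.

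## II. Preliminaries

### A. Notation

The all ones vector is $e$, and $e_v$ is the standard basis vector at $v$. The support of a subspace is the union of the supports of its vectors. Graphs are simple, $A(G)$ is the adjacency matrix, and $L(G)=D(G)-A(G)$ is the Laplacian. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A set $S$ of nodes is a *leader set* for $M$ if $(M,[e_v]_{v\in S})$ is controllable, and $\ell(M)$ is the least size of a leader set. By the Popov–Belevitch–Hautus test [2], $S$ is a leader set if and only if no left eigenvector of $M$ vanishes on $S$. In particular, if a left eigenspace has a $k$-dimensional subspace supported in $U$, then every leader set contains at least $k$ nodes of $U$.

### B. Binary vectors

Over any field, a uniformly random binary vector is orthogonal to a given $m$-dimensional subspace with probability at most $2^{-m}$ [9]. Indeed, orthogonality determines $m$ of its coordinates from the others.

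For the construction of graphs with simple adjacency spectrum, we also use the following theorem of Wu and Yang. They report an independent proof by Davis.

**Theorem II.1** ([10, Theorem 1.3 and Proposition 1.4]). *Suppose that a finite family of real linear forms has the property that any $k\ge1$ of them together involve at least $2k-1$ variables. Then there is a binary vector at which none of the forms vanishes.*

## III. An Upper Bound on the Number of Leaders

In this section, matrices need not be symmetric. The sampling step in the next proof is a standard device for matroids [11].

**Theorem III.1.** *Let $M$ be an integer matrix of order at most $n$ with entries in $[-h,h]$, where $h\ge1$, and suppose that $\mu(M)\le\mu$. For all integers $d\ge1$ and $k\ge2$,*
$$\ell(M)\le \frac nd+\frac{n(1+\log k)}{k}+d\mu\,\bigl(3dkh\sqrt\mu\bigr)^{d(d-1)/2}.\tag{1}$$

*Proof.* For each monic irreducible factor $f\in\mathbb Z[x]$ of the characteristic polynomial, choose a root $\lambda$. Let $E_f$ be its left eigenspace and put $m_f=\dim E_f$. Let $\delta_f(S)$ be the dimension of the subspace of $E_f$ that vanishes on $S$. Ranks are preserved by Galois conjugation, so $m_f$ and $\delta_f(S)$ do not depend on the chosen root. Hence
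$$\sum_f m_f\deg f\le n.$$

If $\delta_f(S)>0$, then adding to $S$ any node in the support of that subspace lowers $\delta_f$ by one. Therefore, for every $S$,
$$\ell(M)\le |S|+\sum_f\delta_f(S).\tag{2}$$
The factors of degree at least $d$ contribute at most $n/d$ to this sum.

Call $f$ *concentrated* if $E_f$ has a subspace of dimension $w\ge1$ whose support $U$ satisfies $|U|<kw$. In that case every root $\theta$ of $f$ is an eigenvalue of the principal submatrix $M[U]$ with multiplicity at least $w$. Schur's inequality gives
$$w|\theta|^2\le\sum_{u,v\in U}M_{uv}^2<h^2k^2w^2,$$
so $|\theta|\le T:=kh\sqrt\mu$.

If also $\deg f<d$, then the $i$th coefficient of $f$ after the leading one has at most $2(dT)^i+1\le(3dT)^i$ possible values. The concentrated factors of degree less than $d$ thus contribute at most $(d-1)\mu(3dT)^{d(d-1)/2}$ to (2).

Finally, form $S$ by sampling $t=\lceil (n/k)\log k\rceil$ nodes independently and uniformly. If $f$ is not concentrated and the current value of $\delta_f$ is $\delta$, then the next sample lowers it with probability at least $k\delta/n$. Consequently,
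$$\mathbb E\,\delta_f(S)\le m_f(1-k/n)^t\le m_f/k.$$
For some choice of $S$, these factors contribute at most $n/k$ in total. Substitution in (2) gives (1). ∎

**Corollary III.1.** *Under the same assumptions, if $n\ge21$ then*
$$\ell(M)\le12\,n\sqrt{\frac{\log(h\mu\log n)}{\log n}}.$$

*Proof.* Put $Q=h\mu\log n\ge3$ and $d=\lfloor\sqrt{\log n/(2\log Q)}\rfloor$. If $d\le1$, the claimed bound exceeds $n$. Otherwise take $k=d^2$. The second term of (1) is at most $2n/d$. Since $\mu d^2\le Q$ and $3d^3h\sqrt\mu\le Q^3$, the third term is at most $Q^{2d^2}/d\le n/d$. Hence $\ell(M)\le4n/d$, which implies the claim. ∎

**Remark III.1.** The corollary applies to $L(G)$ with $h$ equal to the maximum degree. Thus consensus networks with simple spectrum and maximum degree $n^{o(1)}$ need only $o(n)$ leaders.

## IV. Graphs That Require Many Leaders

We construct extremal graphs from many disjoint blocks, each carrying its own eigenvalues. We first show how to connect the blocks and remove unwanted multiplicities.

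### A. Vertex additions

Let $H$ be a graph. Let $Y\subseteq\mathbb R^{V(H)}$ be an $A(H)$-invariant subspace that contains $e$ and is spanned by binary vectors.

**Definition IV.1.** A *$Y$-extension* of $H$ is a graph $G$ containing $H$ as an induced subgraph such that, for every new vertex, the characteristic vector of its neighborhood in $H$ lies in $Y$.

Extend vectors on $H$ by zeros. The subspace $P=Y^\perp\subseteq\mathbb R^{V(H)}$ is then $A(G)$-invariant, and $A(G)$ agrees with $A(H)$ on it. Let $Y_G$ be the orthogonal complement of $P$ in $\mathbb R^{V(G)}$. Write $E_G(\theta)$ for the $\theta$-eigenspace of $A(G)$ within $Y_G$, and $m_G(\theta)$ for its dimension. A vector *hits* $\theta$ if it is not orthogonal to $E_G(\theta)$.

**Lemma IV.1.** *Let $G$ be a $Y$-extension and let $b\in Y_G$ be binary. For $t\ge0$, form the $Y$-extension $G_t$ by adding a path $z_0\cdots z_t$ and joining $z_0$ to the support of $b$. Then, for each real $\theta$,*
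$$m_{G_t}(\theta)=\dim\bigl(E_G(\theta)\cap b^\perp\bigr)+\delta,\qquad\delta\in\{0,1\}.$$
*Call $t$ resonant for $\theta$ if $\delta=1$. The following hold:*

*(i) If $b$ hits $\theta$, then $0$ is not resonant for $\theta$.*

*(ii) If $t<t'$ are both resonant for $\theta$, then $\theta=2\cos(\pi j/(t'-t))$ for some integer $0<j<t'-t$.*

*Proof.* If an eigenvector vanishes at $z_t$, the eigenvalue equations force it to vanish on the whole path and to be orthogonal to $b$. Conversely, vectors in $E_G(\theta)\cap b^\perp$ extend by zeros to $E_{G_t}(\theta)$. This proves the formula, and shows that $t$ is resonant exactly when some $x\in E_{G_t}(\theta)$ has $x(z_t)\ne0$.

For $t=0$, such an $x$ satisfies $(\theta I-A(G))x|_G=x(z_0)b$. Thus $b\perp E_G(\theta)$, which proves (i).

For (ii), choose such vectors $x,x'$ for $t,t'$. The restriction $y$ of $x'$ to $G_t$ satisfies
$$(\theta I-A(G_t))y=x'(z_{t+1})e_{z_t}.$$
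Taking the inner product with $x$ gives $x'(z_{t+1})=0$. Hence $t'\ge t+2$, and $x'$ restricts to an eigenvector of the path $z_{t+2}\cdots z_{t'}$. The eigenvalues of this path are the stated cosines. ∎

**Lemma IV.2.** *If $r=\dim Y$, then $H$ has a connected $Y$-extension $G$ with at most $2r$ new vertices such that $m_G(\theta)\le\lceil\log_2(4r)\rceil$ for all $\theta$.*

*Proof.* Add $r$ vertices whose neighborhoods form a binary basis of $Y$ containing $e$. The resulting graph is connected. Further vertices will be joined only to new vertices.

At every stage, a vector in $E_G(\theta)$ that vanishes on all new vertices is orthogonal to this basis, and so is zero. Thus restriction to the new vertices is injective on $E_G(\theta)$. In particular, $m_G(\theta)\le r$ initially.

Put $s=\lceil\log_2(4r)\rceil$, and suppose that $\max_\theta m_G(\theta)>s$ and $\dim Y_G\le3r$. A random binary vector supported on the new vertices hits every $\theta$ with $m_G(\theta)\ge s$ with probability at least $1-3r2^{-s}>0$. Add a vertex with such a neighborhood. Connectivity is preserved, and by Lemma IV.1 the maximum of $m_G$ drops by one. The process stops within $r$ steps, so $\dim Y_G\le3r$ throughout. ∎

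### B. From integer matrices to graphs

The next construction replaces each entry of a matrix by the graph of a net in an affine plane, or by its complement.

**Proposition IV.1.** *For $1\le i\le g$, let $K_i$ be a symmetric integer matrix of order $N_i$ with entries in $[-h,h]$, where $h$ is a positive integer. Suppose that the minimal polynomials of the $K_i$ are distinct and irreducible, of degrees $d_i$. Put $N=\sum_iN_i$ and let $q>h$ be prime. Then there is a connected graph $G$ such that*
$$\begin{aligned}
|V(G)|&\le N\bigl(q^2+2(h+1)q\bigr),\\
\mu(A(G))&\le q^2\max_i(N_i/d_i)+\lceil\log_2(4Nq^2)\rceil,\\
\ell(A(G))&\ge\bigl(q^2-(h+1)q\bigr)\sum_iN_i/d_i.
\end{aligned}$$

*Proof.* Fix $h+1$ directions in the plane $\mathbb F_q^2$. Let $W$ be the space of real functions on the plane that sum to zero on every line in these directions. Then $W^\perp$ is spanned by $(h+1)q$ binary vectors and contains $e$.

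Joining distinct points that lie on a common line in one fixed direction gives a graph whose adjacency matrix acts as $-1$ on $W$. Using $j\le h+1$ of the directions gives the scalar $-j$, and the complementary graph gives $j-1$. Thus, for every integer $a\in[-h,h]$, there is an adjacency matrix $R_a$ that acts as $a$ on $W$.

Replace every entry $a$ of $K_i$ by $R_a$. The result is the adjacency matrix of a graph $H_i$, and it acts as $K_i\otimes I$ on $\mathbb R^{N_i}\otimes W$. Let $H$ be the disjoint union of the $H_i$, and apply Lemma IV.2 with $Y=\mathbb R^N\otimes W^\perp$. This gives $G$ and the first bound.

Each eigenvalue of $K_i$ has multiplicity $(N_i/d_i)\dim W$ on $P$, and different $K_i$ share no eigenvalue. This gives the second bound. The corresponding eigenvectors are supported in $H_i$, so every leader set contains at least $(N_i/d_i)\dim W$ vertices of $H_i$. Summing gives the third bound. ∎

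We now supply the matrices. Estes proved that every totally real algebraic integer is an eigenvalue of a symmetric integer matrix [12]; see also [13]. We need a matrix with no other eigenvalues than its conjugates. The lattice method of those papers provides one if a fixed rescaling is allowed. The facts on quadratic forms used below can be found in [14].

**Lemma IV.3.** *For each $d\ge1$ there is a positive integer $D$ with the following property. If $\lambda$ is a totally real algebraic integer of degree $d$, then some symmetric integer matrix of order $8d$ has the same minimal polynomial as $D\lambda$.*

*Proof.* Let $F=\mathbb Q(\lambda)$, and give $V=F^8$ the positive definite rational form
$$\langle x,y\rangle=\sum_{i=1}^8\operatorname{Tr}_{F/\mathbb Q}(x_iy_i).$$
Multiplication by $\lambda$ is self-adjoint.

Let $p$ be prime. Since $-1$ is a sum of four squares in $\mathbb Q_p$, quaternion multiplication gives a $4\times4$ matrix $J$ over $\mathbb Q_p$ with $J^TJ=-I$. The subspaces
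$$X_\pm=\{(v,\pm Jv):v\in(F\otimes\mathbb Q_p)^4\}$$
are complementary, totally isotropic and $\lambda$-invariant. Choose a $\lambda$-invariant $\mathbb Z_p$-lattice in $X_+$ and add to it its dual lattice in $X_-$. The sum $\Gamma_p$ is self-dual and $\lambda$-invariant.

For all but finitely many $p$, we may instead take $\Gamma_p=\mathbb Z[\lambda]^8\otimes\mathbb Z_p$. With these choices, the $\Gamma_p$ are the completions of a $\lambda$-invariant unimodular lattice $\Gamma\subset V$.

Both $V$ and the standard space $\mathbb Q^{8d}$ are positive definite and hyperbolic over every $\mathbb Q_p$. They are therefore isometric, by the Hasse–Minkowski theorem.

There are only finitely many isometry classes of positive definite unimodular lattices of rank $8d$. Fix an embedding in $\mathbb Q^{8d}$ for each class that occurs. A single positive integer $D_0$ then satisfies $D_0\mathbb Z^{8d}\subseteq\Gamma$ and $D_0\Gamma\subseteq\mathbb Z^{8d}$ for all of them. For $D=D_0^2$, the self-adjoint operator $D\lambda$ preserves $\mathbb Z^{8d}$, and its matrix is the required one. ∎

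### C. The main theorem

Put $\varepsilon_d=4/(d^2+d+4)$ for $d\ge0$, so that $1/\varepsilon_d=1+d(d+1)/4$.

**Theorem IV.1.** *Fix an integer $d\ge1$ and a real number $\varepsilon$ with $\varepsilon_d<\varepsilon<\varepsilon_{d-1}$. Then*
$$\lim_{n\to\infty}\frac{\Lambda(n,n^\varepsilon)}n=\frac1d.$$

*Proof.* Put $\mu=n^\varepsilon$, and apply (1) with $h=1$ and $k=\lceil\log n\rceil$. The second term is $o(n)$, and the third is $n^{\varepsilon/\varepsilon_{d-1}+o(1)}=o(n)$. This proves the upper bound.

For the lower bound, we first count polynomials. The monic real polynomials of degree $d$ with $d$ distinct roots in $(-1,1)$ form a nonempty open set, which contains a box in coefficient space. Scaling the roots by $T$ scales the sides of this box by $T,T^2,\ldots,T^d$. For large $T$, a fixed positive proportion of its integer points satisfy Eisenstein's criterion at $2$. Hence there are at least $c_dT^{d(d+1)/2}$ monic irreducible integer polynomials of degree $d$ with all roots in $[-T,T]$, where $c_d>0$.

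Choose a prime $q\in[\sqrt\mu/8,\sqrt\mu/4]$. With $D$ as in Lemma IV.3, set
$$T=\frac q{\log q},\qquad h=\lceil DT\rceil,\qquad g=\left\lfloor\frac{n}{8d\,(q^2+2(h+1)q)}\right\rfloor.$$
Then $h=o(q)$, $g\to\infty$ and $g=O(n^{1-\varepsilon})$. There are at least $n^{\varepsilon d(d+1)/4-o(1)}$ polynomials available. This exceeds $g$ for large $n$, because $\varepsilon>\varepsilon_d$.

Apply Lemma IV.3 to $g$ of these polynomials. The resulting symmetric matrices have spectral radius at most $h$, so their entries lie in $[-h,h]$. For large $n$, Proposition IV.1 gives a connected graph $G$ with at most $n$ vertices such that
$$\mu(A(G))\le8q^2+\lceil\log_2(4n)\rceil\le\mu$$
and
$$\ell(A(G))\ge8g\bigl(q^2-(h+1)q\bigr)=(1-o(1))\,n/d.\qquad∎$$

**Example IV.1.** If all adjacency multiplicities of an $n$-vertex graph are at most $n^{0.66}$, then $(1/2+o(1))n$ leaders suffice. If multiplicities up to $n^{0.67}$ are allowed, there are connected graphs in which all but a vanishing fraction of the vertices must be leaders.

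## V. Small Multiplicities

When $\mu=n^{o(1)}$, the degree $d$ must grow with $n$, and Lemma IV.3 gives no control of $D$. We replace it by a counting lemma, whose proof is in the Appendix. Let $\mathcal K_d(h)$ be the set of symmetric integer matrices of order $d$ with off-diagonal entries in $[-h,h]$ and diagonal entries in $[-h,0]$.

**Lemma V.1.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all odd $1\le h\le n$. If*
$$d=\left\lceil C\sqrt{\frac{\log n\,\log\log n}{\log(h+1)}}\right\rceil,$$
*then at least $n^2$ distinct irreducible polynomials occur as characteristic polynomials of matrices in $\mathcal K_d(h)\cup\mathcal K_{3d+1}(h)$.*

To obtain simple spectrum, we also need a sharper form of Lemma IV.2.

**Lemma V.2.** *Suppose that $Y$ is $A(H)$-invariant and is spanned by the characteristic vectors of the cells of a partition of $V(H)$. Suppose that the eigenvalues of $A(H)$ on $Y^\perp$ are simple, irrational, and not of the form $2\cos(\pi r)$ with $r\in\mathbb Q$. Then $H$ has a connected $Y$-extension with simple adjacency spectrum and at most $40|V(H)|$ vertices.*

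*Proof.* Let $\Theta$ be the spectrum on $Y^\perp$ and put $n_0=|V(H)|$. We claim that, in every $Y$-extension $G$, some nonzero binary $b\in Y_G$ hits each eigenvalue on $Y_G$ that is irrational or has $m_G\ge2$.

The space $Y_G$ has a basis of binary vectors $u_j$ with disjoint supports. For the minimal polynomial $f$ of each such eigenvalue, put $W_f=Y_G\cap\ker f(A(G))$. These subspaces are independent and have dimension at least two. Choose $y_f\in W_f$ so that $\langle y_f,u_j\rangle\ne0$ whenever $u_j\not\perp W_f$.

Any $k$ of the linear forms $\beta\mapsto\langle y_f,\sum_j\beta_ju_j\rangle$ then involve at least $2k$ variables. By Theorem II.1, there is a binary $b\in Y_G$ that is orthogonal to no $W_f$. Since $b$ and $Y_G$ are rational, $b$ hits every root of every $f$. If there is no such $f$, take $b=e$. This proves the claim.

Start by adding a vertex adjacent to all of $H$. Then perform $n_0+1$ steps, each adding one vertex with a neighborhood supplied by the claim. By Lemma IV.1, a step replaces $m=m_G(\theta)$ by at most $\max(m-1,1)$ if $\theta$ is irrational, and by at most $\max(m-1,2)$ if $\theta$ is rational. We reach a connected graph $G$ with at most $4n_0$ vertices, in which $m_G\le1$ at irrational numbers and $m_G\le2$ at rational numbers.

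Apply the claim once more. The resulting $b$ satisfies $\dim(E_G(\theta)\cap b^\perp)=0$ for irrational $\theta$, and this dimension is at most one for rational $\theta$. By Lemma IV.1, $G_t$ therefore has simple spectrum if $t$ is resonant for no element of $\Theta$ and for no integer eigenvalue of $G$.

By Lemma IV.1(ii), the value $0$ excludes at most one residue class of $t$ modulo $2$. Each of $\pm1$ excludes at most one class modulo $3$. Thus a class modulo $6$ remains. Every other integer eigenvalue, and every element of $\Theta$, excludes at most one value of $t$. We can therefore choose $t$ with $t+1\le6(5n_0+1)\le36n_0$. ∎

**Theorem V.1.** *For all sufficiently large $n$,*
$$\frac{c\,n}{\sqrt{\log n\,\log\log n}}\le\Lambda(n,1)\le12\,n\sqrt{\frac{\log\log n}{\log n}}.\tag{3}$$
*Moreover, for all $1\le\mu\le n$,*
$$\frac{c\,n}{\log\log n}\sqrt{\frac{\log(2\mu)}{\log n}}\le\Lambda(n,\mu)\le12\,n\sqrt{\frac{\log(\mu\log n)}{\log n}}.\tag{4}$$

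*Proof.* The upper bounds follow from Corollary III.1.

For the lower bound in (3), apply Lemma V.1 with $h=1$. Discard the minimal polynomials of numbers $2\cos(\pi r)$ with $r\in\mathbb Q$. Only $O(d^2)$ of these have degree at most $3d+1$, since Euler's function satisfies $\varphi(m)\ge\sqrt{m/2}$. Choose matrices $K_1,\ldots,K_g$ for $g=\lfloor n/(40(6d+2))\rfloor$ of the remaining polynomials.

For each such matrix $K$, form a graph with two vertices $u,u'$ for each index $u$. Include the edge $uu'$ if $K_{uu}=-1$. For $u\ne v$, include $uv,u'v'$ if $K_{uv}=1$, and include $uv',u'v$ if $K_{uv}=-1$. The adjacency matrix acts as $K$ on the span of the vectors $e_u-e_{u'}$.

Apply Lemma V.2 to the disjoint union of these graphs, with cells $\{u,u'\}$. The result is connected, has simple spectrum, and has at most $n$ vertices. It has $g$ eigenvectors with pairwise disjoint supports, so it needs at least $g$ leaders. This proves (3).

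For $\mu\le(\log n)^2$, the lower bound in (4) follows from (3). For $(\log n)^2\le\mu\le\sqrt n$, choose a prime $q\in[\sqrt\mu/4,\sqrt\mu/2]$ and an odd $h\in[q/8,q/4]$. Apply Proposition IV.1 to $g=\lfloor n/(3(3d+1)q^2)\rfloor$ matrices with distinct polynomials from Lemma V.1.

The resulting graph has at most $n$ vertices, and its multiplicities are at most $\mu/4+\lceil\log_2(4n)\rceil\le\mu$. It needs at least $gq^2/2\ge cn/d$ leaders, which proves (4) in this range. The range $\mu>\sqrt n$ follows by monotonicity. ∎

**Corollary V.1.** *Let $1\le\mu_n\le n$. Then $\Lambda(n,\mu_n)=o(n)$ if and only if $\mu_n=n^{o(1)}$.*

*Proof.* Sufficiency follows from (4). Otherwise $\mu_n\ge n^\varepsilon$ along a subsequence, for some $\varepsilon\in(0,1)$ different from every $\varepsilon_d$, and Theorem IV.1 applies. ∎

## VI. Twin Graphs

Vertices $u,v$ are *twins* if they have the same neighbors outside $\{u,v\}$. Equivalently, $e_u-e_v$ is a Laplacian eigenvector. Following [1], a *twin graph* on $n$ vertices has simple Laplacian spectrum and $\lfloor(n-1)/2\rfloor$ twin pairs.

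We call the spectrum of $L(G)$ on $e^\perp$ the *reduced spectrum*. Complementation preserves the eigenvectors in $e^\perp$ and replaces each reduced eigenvalue $x$ by $n-x$.

Let $G_1$ consist of a single vertex $w$. For odd $n\ge3$, obtain $H_n$ from $G_{n-2}$ by attaching two leaves to $w$, and let $G_n$ be the complement of $H_n$. Each added pair remains a twin pair at all later stages.

**Lemma VI.1.** *For every odd $n\ge3$, the graphs $H_n$ and $G_n$ have simple reduced spectrum.*

*Proof.* The space $e^\perp$ is the orthogonal sum of the twin eigenvectors and the invariant subspace $\Sigma_n$ of vectors in $e^\perp$ that are constant on each added pair. Write $L_w(G)$ for $L(G)$ with row and column $w$ deleted.

*Step 1: $1$ is not an eigenvalue of $L_w(G_n)$.* This is vacuous for $n=1$. For $n\ge3$, we have $L_w(G_n)=L(G_n-w)+\Delta$, where the diagonal matrix $\Delta$ records adjacency to $w$. The last pair is not adjacent to $w$, so the Rayleigh quotient of $e$ is less than $1$. Both vertices of that pair dominate $G_n-w$, so the second smallest eigenvalue of $L(G_n-w)$ is at least $2$. The same then holds for $L_w(G_n)$.

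*Step 2: no eigenvector in $\Sigma_n$ vanishes at $w$.* We use induction, starting from $\Sigma_1=0$. Suppose that such an eigenvector of $H_n$ has value $\alpha$ on the two newest leaves. If $\alpha=0$, it restricts to a counterexample in $G_{n-2}$. If $\alpha\ne0$, its eigenvalue is $1$, and the equation at $w$ shows that its restriction to $G_{n-2}-w$ is nonzero. This contradicts Step 1. It follows that the spectrum on $\Sigma_n$ is simple.

*Step 3: the twin eigenvalues are distinct.* In $H_n$, the pair added at stage $n-4j$ has the odd eigenvalue $2j+1$. The pair added at stage $n-4j-2$ has the even eigenvalue $n-3-2j$.

*Step 4: no twin eigenvalue occurs on $\Sigma_n$.* Define the rational function
$$\rho_G(x)=\frac{\det(xI-L(G))}{x\det(xI-L_w(G))}=\frac1{x\,e_w^T(xI-L(G))^{-1}e_w}.$$
By Step 2, every nonzero eigenvalue of $L(H_n)$ on $\Sigma_n$ is a zero of $\rho_{H_n}$. A Schur complement and the complementation rule give, respectively,
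$$\rho_{H_{n+2}}(x)=\rho_{G_n}(x)-\frac2{x-1},\qquad
\frac y{\rho_{G_n}(x)}+\frac x{\rho_{H_n}(y)}=1\quad(x+y=n).\tag{5}$$

Follow the eigenvalue of the pair added at stage $s$. By Step 1 and (5),
$$\rho_{H_s}(1)=\infty,\qquad\rho_{G_s}(s-1)=1,\qquad\rho_{H_{s+2}}(s-1)=1-\frac2{s-2}.$$
If $s=3$, the eigenvalue of the pair in $H_{2j+3}$ is $j+1$. Induction using (5) gives $\rho_{H_{2j+3}}(j+1)=-1/j\ne0$ for all $j\ge1$.

Now let $s\ge5$. Suppose that the eigenvalue $y$ of the pair in $H_n$ satisfies
$$3\le x:=n-y<y,\qquad0<\rho_{H_n}(y)<x.\tag{6}$$
This holds for $n=s+2$. By (5), we have $\rho_{G_n}(x)<0$, and hence $\rho_{H_{n+2}}(x)<-2/(x-1)$. Using (5) again,
$$x>\rho_{G_{n+2}}(y+2)>\frac{2x}{xy+2x-y}>\frac2{y+1},$$
where the last inequality uses $y>x$. Therefore $0<\rho_{H_{n+4}}(y+2)<x$, and (6) holds at stage $n+4$. Thus $\rho_{H_n}$ never vanishes at the eigenvalue of the pair. ∎

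**Theorem VI.1.** *For every $n\ge3$ there is a connected twin graph on $n$ vertices. Moreover, the maximum of $\ell(L(G))$ over $n$-vertex graphs with simple Laplacian spectrum is $\lfloor(n-1)/2\rfloor$.*

*Proof.* For odd $n$, at least one of $H_n,G_n$ is connected, and it is a twin graph by Lemma VI.1.

For even $n$, choose one of $H_{n-1},G_{n-1}$ whose complement is connected. Its reduced eigenvalues are less than $n-1$. Adding a dominating vertex raises each of them by one and creates the eigenvalue $n$, as in [1]. The result is again a twin graph. In both cases, each of the $\lfloor(n-1)/2\rfloor$ disjoint twin pairs needs a leader.

For the upper bound, suppose that $L(G)$ has simple spectrum and that $G$ has $t$ twin pairs. The pairs are disjoint because their eigenvectors are orthogonal. We have $r:=n-2t\ge1$ by [1, Lemma III.1]. Choose one leader from each pair.

All other eigenvectors are constant on each pair. Hence a nonconstant eigenvector that vanishes on the chosen leaders is supported on the $r$ unpaired vertices, and its support has size at least three. Up to scaling there are $m\le r-1$ such eigenvectors, since they are orthogonal to $e$.

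By a theorem of Tuza [15] and of Chvátal and McDiarmid [16], any $m$ subsets of an $r$-set, each of size at least three, are all met by some set of at most $(r+m)/4$ points. Adding such a set gives a leader set, so
$$\ell(L(G))\le t+\frac{2r-1}4<\frac n2.\qquad∎$$

**Remark VI.1.** No twin graphs with $n\le6$ are reported in [1]. With the definition stated there, the construction also gives examples for $3\le n\le6$. For instance, $G_5$ has two twin pairs and Laplacian spectrum $\{0,2,3,4,5\}$.

## VII. Conclusion

We have determined how far the number of leaders can exceed the largest eigenvalue multiplicity. For adjacency dynamics with multiplicities at most $n^\varepsilon$, the worst-case fraction of leaders is, away from the jumps, the reciprocal of an explicit integer. It tends to zero exactly when the multiplicity bound is subpolynomial. For Laplacian dynamics with simple spectrum, twin graphs exist and are extremal for every $n\ge3$. The behavior at the jumps $\varepsilon_d$ and the factors of $\log\log n$ in Theorem V.1 remain open.

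## Appendix: Proof of Lemma V.1

We show that many matrices can be reconstructed from a short list of irreducible characteristic polynomials. The use of walk vectors to control a rational isometry comes from Wang and Xu [17]. Step 2 adapts the star complement technique [18].

Let $d$ be large, let $h$ be odd, and put
$$s=d\log_2(2h),\qquad r_0=\lceil10\log_2s\rceil,\qquad k=10r_0+1.$$
Let $\mathcal P$ be the set of characteristic polynomials of matrices in $\mathcal K_d(h)\cup\mathcal K_{3d+1}(h)$ that are irreducible modulo $2$. Choose a symmetric matrix $K$ of order $d$ uniformly among those with off-diagonal entries in $\{0,\ldots,h\}$ and diagonal entries in $\{-h,\ldots,0\}$. Write $f=\det(xI-K)$.

*Step 1: $f$ is irreducible modulo $2$ with probability at least $c/d$.* The reduction of $K$ is a uniform symmetric matrix over $\mathbb F_2$. The trace form on $\mathbb F_{2^d}$ is nondegenerate and not alternating, so it has an orthonormal basis. The number of ordered orthonormal bases is the number of orthogonal matrices over $\mathbb F_2$, which is at least $c2^{d(d-1)/2}$ [19].

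Fix a root of each of the at least $2^d/(2d)$ irreducible polynomials of degree $d$. Multiplication by this root has a symmetric matrix in each orthonormal basis. These matrices are distinct: an isometry commuting with the root is multiplication by an element $u$ with $u^2=1$, and so $u=1$. The claim follows.

*Step 2: with probability at least $1-d^{-2}$, the matrix $xI-K$ has corank less than $r_0$ modulo every maximal ideal of $\mathbb Z[x]$.* Suppose that the corank modulo $\mathfrak m$ is $r\ge r_0$. A symmetric matrix has a nonsingular principal submatrix of order equal to its rank. Hence there is an $r$-set $R$ such that the principal minor $f_R$ on $R^c$ is not in $\mathfrak m$. For $u,v\in R$, the minor $N_{uv}$ with rows $R^c\cup\{u\}$ and columns $R^c\cup\{v\}$ lies in $\mathfrak m$.

Fix $R$, and condition on all entries except the off-diagonal entries within $R$. For $u\ne v$, the polynomial $N_{uv}$ then depends only on $K_{uv}$, and changes by $\pm f_R$ when $K_{uv}$ increases by one. Since $h+1$ is even, $N_{uv}$ lies in a given prime ideal not containing $f_R$ with probability at most $1/2$.

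Split the pairs in $R$ into two groups, each of size at least $t=\lfloor r(r-1)/4\rfloor$, and fix $u_0\in R$. The ideal $\mathfrak m$ must contain one of the at most $d$ monic irreducible factors $\phi$ of $N_{u_0u_0}$ that do not divide $f_R$. Except with probability $d2^{-t}$, each such $\phi$ fails to divide some $N_{uv}$ in the first group.

For that pair, the ring $\mathbb Z[x]/(\phi,N_{uv})$ has order
$$\prod_{\phi(\theta)=0}|N_{uv}(\theta)|\le(2dh)^{d^2},$$
since $|\theta|\le dh$. It therefore has at most $d^2\log_2(2dh)\le s^3$ maximal ideals.

Thus the first group leaves at most $s^4$ candidates for $\mathfrak m$. Each candidate not containing $f_R$ contains all minors of the second group with probability at most $2^{-t}$. Since $t\ge2r\log_2s$, the total failure probability is at most
$$\sum_{r\ge r_0}d^r(d+s^4)s^{-2r}\le d^{-2}.$$

Call $K$ *good* if it has the properties in Steps 1 and 2. There are at least $(c/d)(h+1)^{d(d+1)/2}$ good matrices.

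*Step 3: for good $K$, there are at most $k$ distinct nonzero binary vectors $w_j$ such that the vectors $K^iw_j$ generate $\mathbb Z^d$.* Let $W$ have columns $w_j$. The quotient of $\mathbb Z^d$ by these vectors is the cokernel of $[xI-K,\,W]$ over $\mathbb Z[x]$. It is zero if this matrix has full row rank modulo every maximal ideal.

Take $w_1=e_1$. Since $f$ is irreducible, the quotient is already finite, of order at most $(dh)^{d^2}$. Thus the rank is deficient at no more than $s^3$ maximal ideals, and each deficiency is less than $r_0$.

A random binary column lowers a positive deficiency with probability at least $1/2$. By Hoeffding's inequality, a given deficiency survives $10r_0$ such columns with probability at most $\exp(-3r_0)<s^{-3}$. Some choice therefore removes all deficiencies. Discard zero and repeated columns.

*Step 4: encoding by elements of $\mathcal P$.* For $w\in\{0,\pm1\}^d\setminus\{0\}$, put $g_w=w^T\operatorname{adj}(xI-K)w$, so that
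$$g_w/f=\sum_{i\ge0}(w^TK^iw)\,x^{-i-1}.\tag{7}$$
Modulo $2$, the vectors $K^iw$ span the whole space, so they cannot all be orthogonal to $w$. Hence $g_w\not\equiv0\pmod2$.

By Step 1, we may fix $S\in\mathcal K_{2d}(1)$ whose characteristic polynomial $\beta$ is irreducible modulo $2$. For $u\in\{0,1\}^{2d}$ and $a\in\{0,-1\}$, the matrix
$$\begin{bmatrix}K&w&0\\w^T&a&u^T\\0&u&S\end{bmatrix}\in\mathcal K_{3d+1}(h)$$
has characteristic polynomial
$$F=f\cdot\bigl((x-a)\beta-u^T\operatorname{adj}(xI-S)u\bigr)-g_w\beta.\tag{8}$$

Modulo $2$, the map $u\mapsto u^T\operatorname{adj}(xI-S)u$ is linear. It is injective by the argument just given for $g_w$. Consequently, as $(u,a)$ varies, $F$ modulo $2$ runs through all monic polynomials of degree $3d+1$ in the nonzero residue class of $g_w\beta$ modulo $f$.

By Weil's bound for irreducible polynomials in residue classes (see [20]), the number of irreducibles among these is
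$$\frac{2^{3d+1}}{(3d+1)(2^d-1)}+O\bigl(d\,2^{3d/2}\bigr).$$
This is positive for large $d$, so we can choose $(u,a)$ with $F\in\mathcal P$. By (8), the polynomial $f$ and the triple $(F,u,a)$ determine $g_w$.

*Step 5: reconstruction.* For each good $K$, record $f$ and one such triple for each of the vectors $w_j$ and $w_1-w_j$, the latter for $j\ne1$. There are at most $(2^{2d+1}|\mathcal P|)^{2k}$ possible records. By (7) and polarization, a record determines all the numbers $w_1^TK^iw_j$.

Suppose that $K$ and $K'$ have the same record. The linear map sending $K^iw_1$ to $(K')^iw_1'$, for $0\le i<d$, is then an isometry of $\mathbb Q^d$. It intertwines $K$ with $K'$ and sends each $w_j$ to $w_j'$. By Step 3 it maps $\mathbb Z^d$ onto itself, so it is a signed permutation. It follows that
$$2^dd!\,\bigl(2^{2d+1}|\mathcal P|\bigr)^{2k}\ge\frac cd\,(h+1)^{d(d+1)/2}.$$
For large $d$, this gives
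$$|\mathcal P|\ge2^{-2d-1}(h+1)^{d^2/(8k)}.$$

For the value of $d$ in the lemma, we have $d\to\infty$, $k=O(\log\log n)$ and $2^{2d+1}\le n$ for large $n$, uniformly in $h\le n$. A sufficiently large constant $C$ therefore gives $|\mathcal P|\ge n^2$. ∎
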